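# Linear Dynamics: Model equivalence by minimum delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsu, Hardt and Hardt learn the eigenvalues of a linear dynamical system through a model equivalence theorem: each output coordinate obeys an ARMAX equation whose autoregressive part encodes the characteristic polynomial of the transition matrix. We give a short, self-contained proof. A classical identity removes the hidden state, and the remaining difficulty is to replace several noise sources by one. We resolve it by writing the noise with the least possible delay, which requires neither spectral factorization nor prediction theory. We also correct the input order in the published statement and derive the accompanying eigenvalue bounds from a single inequality.

## 1 Introduction

A linear dynamical system (LDS) describes a time series through a hidden state. An autoregressive-moving-average (ARMA) model describes it through its own past and one white noise. The main theorem of Hsu, Hardt and Hardt [10, Theorem 4.1] converts the first description into the second and shows that the autoregressive parameters determine the eigenvalues of the system.

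The conversion has two steps. The first eliminates the state. In [10] this uses a Jordan basis, but it is well known to follow from the adjugate formula. What remains is a moving average of several noise series, and the second step must turn it into a moving average of one, of the same order. For this, [10] cites Granger and Morris [9]. The standard proofs of that step factor a spectral density or project onto the infinite past of a stationary process.

Since the theorem concerns finitely many Gaussian variables, *can an orthogonal change of those variables produce the single white noise directly?* We show that it can. Among all ways to write the noise term, take one with the least delay. If a noise direction acted only through positive lags, relabeling its time index would reduce the delay. So only the direction that acts at lag zero is used at all.

The argument needs the extreme value theorem and the rotation invariance of a standard Gaussian vector. It produces the coefficients and the white noise together. Unstable systems, repeated eigenvalues and degenerate noise need no separate treatment.

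**Organization.** Sec. 2 compares the proof with earlier ones, and Sec. 3 fixes the models. Sec. 4 states the equivalence theorem and the eigenvalue bounds. Appendices A and B contain the complete proofs.

## 2 Related Work

**Eliminating the state.** Our first step is the textbook transfer function computation [11]. An equivalent calculation with the Cayley–Hamilton theorem appears in learning theory, for example in [2, Sec. 3.1]. We claim no novelty for this step.

**Sums of moving averages.** The conclusion of the second step is also classical. We know of three standard routes to it.

- *Root pairing.* The Fejér–Riesz theorem [5] factors the spectral density. Its proof pairs complex roots across the unit circle and must account for roots on the circle. The white noise is constructed afterwards.
- *Projection.* Ansley, Spivey and Wrobleski [1] use Hilbert space methods; see also [3, Proposition 3.2.1]. This is brief once prediction theory is available. It requires a series on an infinite time axis, projections onto closed subspaces of $L^2$, and stationarity of the prediction errors.
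- *Extremal Gram matrices.* Among positive semidefinite matrices whose diagonal sums are the given autocovariances, the one with the largest corner entry has rank one. See McLean and Woerdeman [12] and Dumitrescu [6, Sec. 2.6.1]. This yields the coefficients and again leaves the white noise to be constructed.

The third route is the closest to ours, and we borrow its extremal idea. Minimum delay is Robinson's notion [4, 7], and rotating and then shifting is the basic move of the Schur algorithm [14].

What we add is to optimize over the noise as well as the coefficients, on the given finite time window. The minimizer is then the required representation itself, so there is no passage to autocovariances and back, and no infinite-dimensional space. This is the sense in which the proof is simpler than all three routes. We have not seen this form of the argument elsewhere.

**Perturbation of roots.** The exponent $1/n$ is due to Ostrowski [13], and condition numbers of polynomial roots are classical [8, 15]. Appendix B uses the standard device of evaluating one polynomial at a root of another. It replaces the companion matrices, analytic perturbation theory and Vandermonde inverses used in [10].

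## 3 Preliminaries

### 3.1 Linear dynamical systems

Fix $T>n\ge1$ and real matrices $A,B,C,D$. Inputs $x_t\in\mathbb R^k$, states $h_t\in\mathbb R^n$ and outputs $y_t\in\mathbb R^m$ are related by

$$h_t=Ah_{t-1}+Bx_t+\zeta_t,\qquad y_t=Ch_t+Dx_t+\xi_t\qquad(1\le t\le T).\tag{1}$$

We write $y_t^{(j)}$ for the $j$-th output coordinate and $D_j$ for the $j$-th row of $D$.

**Assumptions.** The pairs $(\zeta_t,\xi_t)$ are i.i.d. centered Gaussian vectors. Their covariance is arbitrary, which includes the diagonal case of [10]. Nothing is assumed about $h_0$, the inputs, stability or observability.

We say that the inputs are *hidden* if they are unobserved and the triples $(x_t,\zeta_t,\xi_t)$ are i.i.d. centered Gaussian vectors.

### 3.2 Autoregressive-moving-average models

**Lag operator.** Let $L$ shift a series by one step, so that $Ly_t=y_{t-1}$. Polynomials in $L$ may have matrix coefficients.

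**ARMAX model.** An ARMAX$(p,q,r)$ model generates a scalar series $y_t$ if

$$y_t=c+\sum_{i=1}^p\varphi_iy_{t-i}+\epsilon_t+\sum_{i=1}^q\theta_i\epsilon_{t-i}+\sum_{i=0}^r\gamma_ix_{t-i}$$

for $\max(p,q,r)<t\le T$. Here $\epsilon_t$ is white noise and the $\gamma_i$ are row vectors. Without the input terms, the model is ARMA$(p,q)$. Our models will have $c=0$ and i.i.d. centered Gaussian $\epsilon_t$, possibly of variance zero.

## 4 Eigenvalues from autoregressive parameters

### 4.1 Model equivalence

Define $\varphi_1,\dots,\varphi_n$ by

$$\chi_A(z)=\det(zI-A)=z^n-\varphi_1z^{n-1}-\dots-\varphi_n .$$

**Theorem 4.1.** *Each output coordinate $y_t^{(j)}$ of (1) is generated by an ARMAX$(n,n,n)$ model with autoregressive parameters $\varphi_1,\dots,\varphi_n$. Its white noise is a linear function of the system noise. The model is ARMAX$(n,n,n-1)$ whenever $\det(A)D_j=0$, in particular when $D=0$.*

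*If the inputs are absent or hidden, then for every $D$ the coordinate is generated by an ARMA$(n,n)$ model with the same autoregressive parameters.*

The proof is in Appendix A. Multiplying the state equation by the adjugate of $I-AL$ gives the autoregressive and input terms. The minimum delay argument, Lemma A.1, gives the moving-average term.

**The input order.** The statement in [10] has input order $n-1$ for every $D$. This is false when $\det(A)D_j\ne0$, as we verify in Appendix A.4. Theorem 4.1 therefore gives the published order for every system for which it is valid, and the correct order for the others.

**Corollary 4.1.** *Theorem 4.1 assigns two systems the same autoregressive parameters, up to trailing zeros, exactly when their nonzero eigenvalues agree with multiplicity.*

*Proof.* If $\lambda_1,\dots,\lambda_n$ are the eigenvalues, then $1-\sum_i\varphi_iz^i=\prod_i(1-\lambda_iz)$. ∎

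### 4.2 Approximation of the eigenvalues

Fix $A$, and let $\mu_j$ be the algebraic multiplicity of $\lambda_j$. Given estimates $\hat\varphi_1,\dots,\hat\varphi_n$, put

$$\delta=\|\hat\varphi-\varphi\|_2,\qquad \hat\chi(z)=z^n-\hat\varphi_1z^{n-1}-\dots-\hat\varphi_n .$$

The eigenvalue estimates are the roots of $\hat\chi$. (Theorem 4.2 of [10] prints the reversed polynomial, whose roots are the reciprocals of the nonzero roots of $\hat\chi$.)

**Theorem 4.2.** *The roots $r_1,\dots,r_n$ of $\hat\chi$ can be numbered so that, as $\delta\to0$,*

$$|r_j-\lambda_j|^{\mu_j}\le\kappa_j\delta+O(\delta^{1+1/\mu_j}),\qquad
\kappa_j=\frac{\|(1,\lambda_j,\dots,\lambda_j^{n-1})\|_2}{\prod_{i:\lambda_i\ne\lambda_j}|\lambda_j-\lambda_i|}.$$

*In particular, the error is always $O(\delta^{1/n})$. If all eigenvalues are simple, it is at most $\kappa_j\delta+O(\delta^2)$, and*

$$\frac1{\prod_{i\ne j}|\lambda_j-\lambda_i|}\le\kappa_j\le\frac{\sqrt n\,\max(1,|\lambda_j|)^{n-1}}{\prod_{i\ne j}|\lambda_j-\lambda_i|}.\tag{2}$$

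This recovers Theorems 4.2 and 4.3 of [10]. The upper bound there carries an additional factor $(1+\rho(A)^2)^{(n-1)/2}$, where $\rho(A)$ is the spectral radius. The proof is in Appendix B.

## 5 Conclusion

The equivalence between an LDS and an ARMAX model follows from one matrix identity and one minimization over a compact set. The white noise we construct may depend on the system noise throughout the time window. We do not identify it with the one-step prediction errors, and the theorem of [10] does not ask for that. The statistical estimation of the autoregressive parameters, for which [10] relies on earlier work, is a separate question that we have not revisited.

## Appendix A Proof of model equivalence

### A.1 One white noise suffices

**Lemma A.1.** *Let $g_1,\dots,g_T$ be independent standard Gaussian vectors in $\mathbb R^d$, let $b_0,\dots,b_n\in\mathbb R^d$, and set $w_t=\sum_{i=0}^n\langle b_i,g_{t-i}\rangle$. There are real numbers $\theta_1,\dots,\theta_n$ and i.i.d. centered Gaussians $\epsilon_1,\dots,\epsilon_T$, linear in $g=(g_1,\dots,g_T)$, such that*

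$$w_t=\epsilon_t+\theta_1\epsilon_{t-1}+\dots+\theta_n\epsilon_{t-n}\qquad(n<t\le T).$$

*Proof.* Consider all ways to write, identically in $g$,

$$w_t=\sum_{i=0}^n\langle a_i,f_{t-i}\rangle\qquad(n<t\le T),$$

where $a_i\in\mathbb R^d$ and $(f_1,\dots,f_T)=Qg$ for an orthogonal $dT\times dT$ matrix $Q$. The $f_t$ are again independent standard Gaussians, so $\sum_i\|a_i\|^2=\operatorname{Var}w_T$. The pairs $(a,Q)$ therefore form a closed and bounded set, which contains $(b,I)$. Choose a pair that minimizes the *delay* $\sum_i i\,\|a_i\|^2$.

Let $u$ be any unit vector orthogonal to $a_0$. Write $\alpha_i=\langle a_i,u\rangle$ and $\eta_t=\langle f_t,u\rangle$. Shift these two lists cyclically in opposite directions,

$$(0,\alpha_1,\dots,\alpha_n)\mapsto(\alpha_1,\dots,\alpha_n,0),\qquad
(\eta_1,\dots,\eta_T)\mapsto(\eta_T,\eta_1,\dots,\eta_{T-1}),$$

and keep all components orthogonal to $u$. This changes $f$ by an orthogonal map. For $t>n$, the direction $u$ contributes $\alpha_1\eta_{t-1}+\dots+\alpha_n\eta_{t-n}$ to $w_t$ both before and after the shift. We thus obtain another admissible pair, whose delay is smaller by $\alpha_1^2+\dots+\alpha_n^2$. By minimality, every $\alpha_i$ is zero.

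So every vector orthogonal to $a_0$ is orthogonal to each $a_i$, which means $a_i=\theta_ia_0$ for some real $\theta_i$. Take $\epsilon_t=\langle a_0,f_t\rangle$. ∎

### A.2 Proof of Theorem 4.1 with observed inputs

Let

$$\Phi(z)=\det(I-zA)=1-\varphi_1z-\dots-\varphi_nz^n,\qquad M(z)=\operatorname{adj}(I-zA).$$

The entries of $M$ are cofactors, so they have degree at most $n-1$. Cofactor expansion gives $M(z)(I-zA)=\Phi(z)I$.

Let $n<t\le T$. Applying $M(L)$ to the state equation $(I-AL)h_t=Bx_t+\zeta_t$ gives $\Phi(L)h_t=M(L)(Bx_t+\zeta_t)$. The output equation then gives

$$\Phi(L)y_t=\underbrace{\big[CM(L)B+\Phi(L)D\big]}_{\Gamma(L)}x_t+\big[CM(L)\zeta_t+\Phi(L)\xi_t\big].\tag{3}$$

The polynomial $\Gamma$ has degree at most $n$, and its coefficient of $L^n$ is $(-1)^n\det(A)D$.

Standardize the noise: $(\zeta_t,\xi_t)=Sg_t$, where $S$ is a fixed matrix of full column rank and the $g_t$ are independent standard Gaussians. The $j$-th coordinate $w_t$ of the last bracket in (3) is a fixed linear form in $g_t,\dots,g_{t-n}$. By Lemma A.1 it equals $\epsilon_t+\sum_{i=1}^n\theta_i\epsilon_{t-i}$. Row $j$ of (3) is now the required ARMAX equation. ∎

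### A.3 Absent or hidden inputs

Without inputs, the term $\Gamma(L)x_t$ vanishes and the model is ARMA$(n,n)$. With hidden inputs, regard $(Bx_t+\zeta_t,\ Dx_t+\xi_t)$ as the noise. This gives a system with the same $A$ and the same outputs, but no inputs. The proof of Theorem 4.1 is complete. ∎

### A.4 Two notes on the statement

**The last input lag is necessary.** Suppose that $\det(A)D_j\ne0$ and $T\ge n+2$. Take $x_1=D_j^\top$ and let all later inputs be zero. By (3), the mean of $\Phi(L)y_t^{(j)}$ is $(-1)^n\det(A)\|D_j\|^2\ne0$ at $t=n+1$, and it is zero at $t=n+2$. In an ARMAX$(n,n,n-1)$ model with autoregressive polynomial $\Phi$, neither equation involves $x_1$. Both means would then equal $c$, a contradiction.

**One set of parameters serves all horizons.** Apply Lemma A.1 with $T=2n+1$. The resulting $\theta_i$ and $\operatorname{Var}\epsilon_t$ reproduce the autocovariances of $w_t$ at lags $0,\dots,n$. At larger lags, both moving averages have autocovariance zero. Since both are centered, stationary and Gaussian, these parameters give the law of $(w_t)_{t>n}$ on every horizon, finite or infinite.

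## Appendix B Proof of the approximation theorem

*Proof of Theorem 4.2.* Number the roots so as to minimize $\max_j|r_j-\lambda_j|$. We first check that this maximum tends to zero with $\delta$. Every root satisfies $|r_j|\le\max(1,\sum_i|\hat\varphi_i|)$, so the root vectors stay bounded. Any limit point $(s_1,\dots,s_n)$ as $\delta\to0$ satisfies $\prod_j(z-s_j)=\chi_A(z)$. It is therefore a permutation of the eigenvalues, and the claim follows.

Since $\hat\chi(r_j)=0$, the Cauchy–Schwarz inequality gives

$$\prod_{i=1}^n|r_j-\lambda_i|=|\chi_A(r_j)-\hat\chi(r_j)|\le\delta\,\|(1,r_j,\dots,r_j^{n-1})\|_2 .\tag{4}$$

For small $\delta$ we may divide by the factors with $\lambda_i\ne\lambda_j$, obtaining

$$|r_j-\lambda_j|^{\mu_j}\le\delta K_j(r_j),\qquad K_j(z)=\frac{\|(1,z,\dots,z^{n-1})\|_2}{\prod_{i:\lambda_i\ne\lambda_j}|z-\lambda_i|}.$$

Near $\lambda_j$, the function $K_j$ is bounded and Lipschitz, and $K_j(\lambda_j)=\kappa_j$. Boundedness gives $|r_j-\lambda_j|=O(\delta^{1/\mu_j})$. The Lipschitz property then gives $K_j(r_j)=\kappa_j+O(\delta^{1/\mu_j})$, which proves the main inequality. Finally, (2) holds because the numerator of $\kappa_j$ lies between $1$ and $\sqrt n\max(1,|\lambda_j|)^{n-1}$. ∎

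**Comparison with the published constants.** Suppose that all eigenvalues are simple. Changing $\varphi_n$ alone makes the left side of (4) equal to $\delta$. Hence no first-order constant below the lower bound in (2) is valid.

Theorem 4.3 of [10] writes its remainder as $o(\delta^2)$, and this form follows too. If $n=1$, the error is exactly $\delta$. If $n\ge2$, then $\rho(A)>0$, so the upper constant of [10] strictly exceeds $\kappa_j$. With that constant, the bound holds for all small $\delta$ with no remainder.
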